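# The Price of Convexity in Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy learning uses data to decide who should be treated. Kato (2025) rewrote empirical welfare maximization (EWM) as least squares for the conditional average treatment effect, which suggests replacing the search over policies by a convex regression problem. We determine, for every policy class, what this replacement can achieve. The convex model and its penalty may be tailored arbitrarily to the observed covariates. For linear and second-order cone programs, a small program with low worst-case regret exists if and only if the policy class is close to a low-dimensional linear space. Series regression is therefore as powerful as all such programs, up to polynomial changes in size and sample size. For semidefinite programs, the same holds up to quasi-polynomial changes. For linear eligibility rules in $d$ covariates, a second-order cone program attaining the $n^{-1/2}$ regret of EWM needs size $n^{d/2-1-o(1)}$, while grid search needs $O(n^{d/2})$. Semidefinite programming and cross-validation still require size $n^{\Omega(d)}$. No complexity-theoretic assumption is used.

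## 1 Introduction

A planner who must assign treatments by a simple rule can learn one by EWM. The regret is of order $n^{-1/2}$ for every VC class of rules (Kitagawa and Tetenov, 2018; Athey and Wager, 2021), but the computation is a combinatorial search. Regression for the conditional average treatment effect (CATE) is easy to compute, but suffers from the curse of dimensionality.

Kato (2025) showed that EWM is itself a least squares regression. He proposed a regularized version, which is a convex problem whenever the model is convex, and noted that exact EWM generally stays hard. Hardness of exact EWM does not settle the statistical question. The planner needs only low regret, and may use any convex model, including one much larger than the policy class. Can a small convex program deliver the regret of EWM where series regression cannot?

**Contributions.**

1. **Equivalence.** One sequence $\beta_N(\Pi)$ governs all convex least squares policies for a class $\Pi$. A second-order cone program of size $M$ has regret at least $\beta_{nM}(\Pi)$, up to logarithms and an $n^{-1/2}$ term. Conversely, series regression on $N$ features attains regret of order $\beta_N(\Pi)$ from polynomially many observations. We also give lower bounds for semidefinite programs and for data-driven tuning.
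2. **Computation.** For linear rules in $d$ covariates and target regret $n^{-\alpha}$, we locate the exponent of the smallest second-order cone program between $\alpha d-1$ and $\alpha d$, whenever $\alpha d\ge1$. For semidefinite programs the exponent is still linear in $d$. Trees and rule lists are covered as well.

**Earlier work.** Convex surrogates for treatment choice include outcome weighted learning (Zhao et al., 2012). Kitagawa, Sakaguchi and Tetenov (2021) study when surrogates preserve the best constrained rule. Chandrasekaran and Jordan (2013) study the statistical cost of particular convex relaxations.

The closest analogue of our equivalence concerns statistical query algorithms. Among these, the $L^1$ polynomial regression of Kalai et al. (2008) is essentially optimal under the uniform distribution (Dachman-Soled et al., 2015). Feldman, Guzmán and Vempala (2017) transfer statistical query bounds to relaxations defined one observation at a time. Such arguments do not cover a model built from the whole realized design.

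Lower bounds on the size of convex formulations go back to Yannakakis (1991) and, for semidefinite programs, include Lee, Raghavendra and Steurer (2015). Brown-Cohen and Raghavendra (2020) treat random instances with a feasible set fixed in advance. Exponential semidefinite bounds were recently obtained by OpenAI (2026), by Kothari and Lin (2026) using the noise operator, and in arXiv:2612.35578 using bounded independence.

Our semidefinite bound also uses noise and approximate bounded independence, and we claim no novelty for that principle. The sharp second-order bound needs a different argument, because a distribution on polynomially many sign vectors can only be $O(1)$-wise independent. To our knowledge, the regret bounds for arbitrary policy classes, the equivalence, and the exponent for linear rules are new.

## 2 Setup

**Observations.** The data $(Y_i,D_i,X_i)$, $i=1,\dots,n$, are i.i.d., with $n\ge3$. The treatment $D_i\in\{0,1\}$ is assigned by a fair coin, and $Y_i=Y_{D_i,i}$ for potential outcomes $Y_{0,i},Y_{1,i}\in[-1,1]$. The inverse-probability-weighted pseudo-outcome is
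$$\Gamma_i=2Y_i(2D_i-1).$$
Its conditional mean is the CATE $\tau(x)=E[Y_1-Y_0\mid X=x]$.

**Policy.** Let $\Pi$ be a nonempty class of rules $\pi:\mathcal X\to\{0,1\}$, and put $\mathcal G_\Pi=\{2\pi-1:\pi\in\Pi\}$. A learned policy may take values in $[0,1]$ and need not belong to $\Pi$.

**Welfare and regret.** For $g=2\pi-1$, welfare is
$$W(\pi)=\tfrac12E[Y_0+Y_1]+\tfrac12E[\tau(X)g(X)].$$
The worst-case regret of $\widehat\pi$ is
$$R=\sup_P E\Big[\sup_{\pi\in\Pi}W(\pi)-W(\widehat\pi)\Big],$$
where $P$ ranges over the experiments just described. Our lower bounds use only experiments whose first-best policy lies in $\Pi$.

### Notation and assumptions

For vectors in $\mathbb R^n$, write $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$ and $\|u\|_1=n^{-1}\sum_i|u_i|$. Inside these expressions, a function stands for its vector of sample values. The vector $\varepsilon$ consists of independent uniform signs, and
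$$\operatorname{Rad}(Q)=E_\varepsilon\sup_{q\in Q}\langle\varepsilon,q\rangle .$$
We write $\operatorname{Av}_j=N^{-1}\sum_{j=1}^N$. The letters $c,C$ denote positive absolute constants that may change from line to line. All procedures are assumed measurable.

## 3 Convex least squares policies

### 3.1 Programs and their size

Kato's regularized estimator minimizes $\sum_i(\Gamma_i/\sqrt\lambda-\sqrt\lambda\, g(X_i))^2$ over a model of $[-1,1]$-valued functions and returns $(1+\widehat g)/2$. For a convex model, with or without a further convex penalty, the fitted values solve
$$\widehat q\in\operatorname*{arg\,max}_{q\in[-1,1]^n}\big\{\langle\Gamma,q\rangle-J(q)\big\}.\tag{1}$$
Here $J$ collects $\frac\lambda2\langle q,q\rangle$, the penalty, and the constraint. We call any lower semicontinuous convex $J:[-1,1]^n\to(-\infty,\infty]$ that is finite somewhere a *program*. We normalize $\min J=0$. The case $\lambda=0$ includes direct relaxations of EWM and hinge loss with scores in $[-1,1]$.

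A *semidefinite representation of size $M$* of a set is a description
$$\{\varphi(y):y\in\mathcal Y,\ b(y)\succeq0\}.$$
Here $\mathcal Y$ is a finite-dimensional affine space, $\varphi$ and $b$ are affine, and $b(y)$ is a symmetric $M\times M$ matrix. The representation is *second-order* if $b$ is block diagonal with fixed blocks of order at most two. A linear inequality costs one, and a Euclidean norm constraint in $\mathbb R^k$ costs $O(k)$. A program is represented through its epigraph.

### 3.2 Policies

A *convex least squares policy* proceeds as follows.

1. It builds programs $J_1,\dots,J_K$ from $(X_i,D_i)_{i\le n}$ and the true covariate distribution $P_X$, with no limit on computation.
2. It selects one program, using all the data in any way, and solves (1).
3. It returns any policy with $\widehat\pi(X_i)=(1+\widehat q_i)/2$ for all $i$.

The policy has *size $M$* if $M\ge n$ and the sizes of the representations sum to at most $M$. It is *untuned* if $K=1$, and *tuned* otherwise. Throughout, $L=\log M$.

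Second-order policies include bounded kernel, lasso, total variation and monotone regressions. Tuned policies include cross-validation over a finite grid.

## 4 Equivalence between convex least squares and series regression

### 4.1 Main results

Let $\beta_N(\Pi)$ be the supremum of all $\beta\ge0$ for which there are a distribution $\mu$ on $\mathcal X$, functions $s_1,\dots,s_N:\mathcal X\to[-1,1]$, and $g_1,\dots,g_N\in\mathcal G_\Pi$ such that
$$E_\mu[s_js_k]=0\quad(j\ne k),\qquad E_\mu[s_jg_j]\ge\beta.\tag{2}$$
Thus $\Pi$ can profit from each of $N$ orthogonal patterns of treatment effects. This is a variant of the statistical query dimension of Blum et al. (1994). It is nonincreasing in $N$ and at most one.

**Theorem 4.1.** *Consider a convex least squares policy of size $M$ and worst-case regret $R$. Put $\Delta=R+n^{-1/2}$ if it is untuned, and $\Delta=\sqrt R+n^{-1/2}$ if it is tuned.*

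*(a) If its programs are second-order, then*
$$\beta_{nM}(\Pi)\le CL^4\Delta.$$

*(b) If its programs are semidefinite, then for every integer $1\le r\le L$,*
$$\beta_{n^{4r}}(\Pi)\le CL^4M^{4/r}\Delta.$$

The proof occupies Sections 4.2 and 4.3. We first give the converse, which adapts $L^1$ regression and its duality (Kalai et al., 2008; Dachman-Soled et al., 2015). Let $[v]$ denote $v$ clipped to $[-1,1]$.

**Theorem 4.2.** *Suppose $\beta_N(\Pi)<\delta\le1$. For each covariate distribution there are fewer than $N$ features $s_j$ with the following property. An untuned second-order policy of size $O(n+N)$, of the form $\widehat\pi=(1+[\sum_j\widehat\alpha_js_j])/2$, has*
$$R\le C\Big(\delta+\frac{N}{\delta^2\sqrt n}\Big).$$

*Proof.* Put $\mu=P_X$ and choose the features greedily. Let $V$ be the span of those chosen so far. If some $g\in\mathcal G_\Pi$ has $L^1(\mu)$ distance greater than $\delta$ from $V$, the Hahn–Banach theorem gives $s\perp V$ with $|s|\le1$ and $E_\mu[sg]>\delta$. Add this $s$. By (2), the process stops before $N$ features are chosen.

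Every $g\in\mathcal G_\Pi$ is then within $\delta$ of some $v_\alpha=\sum_j\alpha_js_j$ in $L^1(\mu)$. Since $E_\mu|v_\alpha|\le2$ and $E_\mu s_j^2\ge\delta^2$, orthogonality gives $|\alpha_j|\le2/\delta^2$. Take any $\lambda\in[0,\delta]$ and, up to an additive constant,
$$J(q)=\frac\lambda2\langle q,q\rangle+4\min_{\max_j|\alpha_j|\le2/\delta^2}\|q-v_\alpha\|_1.$$
For fixed $\alpha$, the optimal $q$ in (1) is $[v_\alpha]$, because $|\Gamma_i|+\lambda<4$. Hence $\widehat\alpha$ maximizes the sample mean of $\ell(\Gamma,v_\alpha(X))$, where
$$\ell(\Gamma,v)=\Gamma[v]-\tfrac\lambda2[v]^2-4(|v|-1)_+ .$$

This function is 4-Lipschitz in $v$ and vanishes at $v=0$. By symmetrization and contraction, the expected uniform deviation of its sample mean is at most $CN/(\delta^2\sqrt n)$. Its population mean at the approximant of $g$ is at least $E[\tau g]-5\delta$. Its population mean at any $v$ is at most $E[\tau\,[v]]$. These three bounds give the claim. ∎

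Together, the theorems show that any second-order policy can be replaced by a clipped series regression. The replacement uses fewer than $nM$ features and at most $M^7$ observations, and has regret $O(L^4\Delta)$. For a semidefinite policy, taking $r=\lfloor L\rfloor$ shows that $n^{4\log M}$ features suffice.

### 4.2 Small convex sets overfit

Fix $s_1,\dots,s_N$ as in (2) and a set $A\subset\{1,\dots,n\}$. Draw $x_i$, $i\in A$, independently from $\mu$. Define $\sigma_j\in[-1,1]^n$ by $\sigma_{ji}=s_j(x_i)$ for $i\in A$ and $\sigma_{ji}=0$ otherwise. Let $M\ge n$, and consider two cases:

- **(a)** second-order representations, with $N=nM$ and $\kappa=CL^2$;
- **(b)** semidefinite representations, with $N=n^{4r}$, $1\le r\le L$, and $\kappa=CL^2M^{4/r}$.

**Proposition 4.3.** *In either case there is $\eta\ge0$, depending only on the $x_i$, with $E\eta\le C\kappa n^{-1/2}$, such that*
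$$\operatorname{Av}_j\langle\sigma_j,q_j\rangle\le\kappa\operatorname{Rad}(Q)+\eta$$
*simultaneously for all $Q\subset[-1,1]^n$ with a representation of size at most $3M$ and all $q_1,\dots,q_N\in Q$.*

Write $\sigma_j^S=\prod_{i\in S}\sigma_{ji}$ and $m_S=\operatorname{Av}_j\sigma_j^S$. For nonempty $S\subset A$, orthogonality gives
$$Em_S^2=N^{-2}\sum_{j,k}(E_\mu s_js_k)^{|S|}\le1/N,\tag{3}$$
and $m_S=0$ if $S\not\subset A$.

For $q\in[-1,1]^n$ we have $\operatorname{Av}_j\langle\sigma_j,q\rangle^2\le n^{-1}+n^{-2}\sum_{i\ne k}|m_{\{i,k\}}|$. Since $N\ge n^2$, it follows that
$$\zeta:=\sup_{q\in[-1,1]^n}\operatorname{Av}_j|\langle\sigma_j,q\rangle|\qquad\text{satisfies}\qquad E\zeta\le\sqrt{2/n}.\tag{4}$$

Each case needs one lemma. The first is a restricted-isometry estimate in the manner of Rudelson and Vershynin (2008), proved by Maurey's sampling method.

**Lemma 4.4.** *In case (a), with probability at least $1-1/n$, every $f=\sum_jz_js_j$ with $\sum_j|z_j|\le2$ and $\max_j|z_j|\le6/n$ satisfies $\sum_{i\in A}f(x_i)^2\le CL^3$.*

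*Proof.* We have $|f|\le2$ and $E_\mu f^2\le\sum_jz_j^2\le12/n$. Let $\theta$ run through $1,\frac12,\frac14,\dots$ down to the first value at most $n^{-1/2}$. Put $k=\lceil C\theta^{-2}\log n\rceil$.

The function $f$ is the mean of a random element of $\{0,\pm2s_1,\dots,\pm2s_N\}$. Let $f'$ be the average of $k$ independent copies. By Hoeffding's inequality, $|f'(x)-f(x)|>\theta/4$ has probability at most $1/(4n^2)$ at each $x$. Hence some realization has $|f'-f|\le\theta/4$ at every $x_i$, and also outside a set of $\mu$-measure at most $1/n$.

For this realization, the set $\{|f'|>\theta/2\}$ contains every $x_i$ with $|f(x_i)|>\theta$. Its measure is at most
$$16\theta^{-2}E_\mu f^2+1/n\le193/(n\theta^2).$$
It belongs to a family of at most $(2N+1)^k$ sets that does not depend on the sample.

A fixed set of at most this measure contains more than $t$ sample points with probability at most $\exp(193(e-1)\theta^{-2}-t)$. A union bound over sets and levels shows that, with probability at least $1-1/n$,
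$$\#\{i\in A:|f(x_i)|>\theta\}\le C\theta^{-2}L^2$$
for all $f$ and $\theta$. Multiply by $4\theta^2$ and sum over the $O(L)$ levels. Values below the last level contribute at most one. ∎

For a matrix-valued function $a(z)=\sum_S\widehat a(S)z^S$ on $\{-1,1\}^n$, define $T_\rho a=\sum_S\rho^{|S|}\widehat a(S)z^S$. This is the average of $a$ when each coordinate is kept with probability $\rho$ and resampled otherwise. A superscript $\le k$ denotes truncation to degree $k$. We write $\|a\|_2^2=E\|a(\varepsilon)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 4.5.** *Let $0<\delta\le1/2$ and $M_0\ge1$. There is an integer $2\le m\le C\log^2(M_0/\delta)$ with the following property. Suppose that $a$ takes positive semidefinite $M_0\times M_0$ values of trace at most one, that $r\ge1$ is an integer, and that $0<\rho\le1/(2m)$. Then there is a multilinear matrix polynomial $p$ of degree at most $2r$, positive semidefinite on $[-1,1]^n$, with*
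$$\|(T_\rho a)^{\le2r}-p\|_2\le9^r\big(\delta+3m(2\rho m)^{r/2}\big).$$

*Proof.* Let $T=T_{\exp(-1/m)}$, with $m$ chosen below. Define
$$a_0=a,\qquad U_k=T\sqrt{a_k},\qquad a_{k+1}=Ta_k-U_k^2.$$
The matrix $a_{k+1}(z)$ is the variance of $\sqrt{a_k}$ at a noisy copy of $z$. Hence $0\preceq a_{k+1}\preceq Ta_k$, and all traces stay at most one. Put $w_k=E\operatorname{tr}a_k$.

*The remainder decays.* Set
$$\theta=\Big(\frac{\delta}{8M_0}\Big)^2,\qquad \ell=1+\log(1+1/\theta),\qquad f(t)=(t+\theta)\log(1+t/\theta),$$
and $\Psi(a)=E\operatorname{tr}f(a)$. On $[0,1]$ we have $1\le f'\le\ell$, so $w_k\le\Psi(a_k)\le\ell w_k$. As $f(t)-t$ is increasing, monotonicity of eigenvalues gives
$$\Psi(Ta_k)-\Psi(a_{k+1})\ge w_k-w_{k+1}.\tag{5}$$

For positive definite $G$ and $H$,
$$\operatorname{tr}(G\log G-G\log H-G+H)\ge\|\sqrt G-\sqrt H\|_F^2 .$$
Indeed, expanding in the two eigenbases reduces this to the scalar case, which follows from $\log t\le t-1$.

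Apply the inequality with $G=a_k+\theta I$ evaluated at a noisy copy of $z$, and with $H=E[G\mid z]$. The left side has expectation $\Psi(a_k)-\Psi(Ta_k)$. The right side has expectation at least $E\|\sqrt G-E[\sqrt G\mid z]\|_F^2$. Since $\|\sqrt{a_k+\theta I}-\sqrt{a_k}\|_F^2\le M_0\theta$, we obtain
$$\Psi(a_k)-\Psi(Ta_k)\ge w_{k+1}/2-M_0\theta.\tag{6}$$

Add (5) and (6), and use $w_{k+1}\le w_k$. This gives
$$\Psi(a_{k+1})\le\Big(1-\frac1{2\ell}\Big)\Psi(a_k)+M_0\theta.$$
Take $m=\lceil2\ell\log(2\ell/\delta)\rceil$. Since $\ell\le2/\sqrt\theta$,
$$w_m\le\ell e^{-m/(2\ell)}+2\ell M_0\theta\le\delta.$$

*The squares are close to low degree.* Unrolling the recursion and applying $T_{e\rho}$ yields
$$T_\rho a=\sum_{k<m}T_{\rho_k}(U_k^2)+T_{e\rho}a_m,\qquad \rho_k\le e\rho<1 .$$
Let $V_k$ be the random restriction of $U_k$ that leaves each coordinate free with probability $\rho_k$ and fixes the others uniformly. Then $T_{\rho_k}(U_k^2)$ is the mean of $V_k^2$. Define $p$ as the mean of $\sum_{k<m}(V_k^{\le r})^2$. It has degree at most $2r$ and is positive semidefinite at the vertices, so its multilinear extension is positive semidefinite on the cube.

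By Parseval's identity and $\|\sqrt{a_k}\|_2\le1$,
$$E\|V_k-V_k^{\le r}\|_2^2\le\max_{s}e^{-2s/m}\binom{s}{r+1}\rho_k^{r+1}\le(e\rho m/2)^{r+1}\le(2\rho m)^r.$$
Also $E\|V_k\|_2^2\le1$. The Cauchy–Schwarz inequality therefore gives
$$E\|T_\rho a-p\|_F\le\delta+2m(2\rho m)^{r/2}.$$
Truncating $T_\rho a$ to degree $2r$ adds at most $\rho^{2r+1}$.

Finally, every matrix polynomial $h$ of degree at most $2r$ satisfies $\|h\|_2\le9^rE\|h\|_F$. This follows from Hölder's inequality and Bonami's inequality $(E\|h\|_F^4)^{1/4}\le3^r\|h\|_2$. The latter extends from scalars (O'Donnell, 2014, Chapter 9) by Minkowski's inequality. ∎

*Proof of Proposition 4.3.* We extrapolate from the $q_j$ in a direction determined by the noise, and check that the result remains feasible.

**Normalization.** Choose feasible $y_j$ with $\varphi(y_j)=q_j$. Put $b_j=b(y_j)$ and $\bar b=\operatorname{Av}_jb_j$. As in D-optimal design (Kiefer and Wolfowitz, 1960), choose $b^*\in\operatorname{conv}\{b_j\}$ to maximize the determinant of $b^\circ=(\bar b+b^*)/2$ on the range of $\bar b$.

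Let $c_j=(b^\circ)^{-1/2}b_j(b^\circ)^{-1/2}$, with inverses taken on that range. The first-order condition gives $\operatorname{tr}c_j\le\operatorname{tr}((b^\circ)^{-1}b^*)$. Since $b^*\preceq2b^\circ$ and $\bar b\preceq2b^\circ$,
$$\operatorname{tr}c_j\le6M,\qquad\operatorname{Av}_jc_j\preceq2I.\tag{7}$$
The $c_j$ keep any block structure of $b$.

Let $y^\circ$ be the convex combination of the $y_j$ corresponding to $b^\circ$. Put $q^\circ=\varphi(y^\circ)$ and
$$H(\varepsilon)=\sup_{q\in Q}\langle\varepsilon,q-q^\circ\rangle.$$
Then $0\le H\le2$ and $E_\varepsilon H=\operatorname{Rad}(Q)$.

**Extrapolation.** For real weights $\Lambda_j$, set $Z=\operatorname{Av}_j\Lambda_j$ and $B=\operatorname{Av}_j\Lambda_jc_j$. Let $B_-$ and $Z_-$ be their negative parts, and let $\|\cdot\|$ be the operator norm. If $\nu>\|B_-\|+Z_-$, the affine combination
$$y=\frac{\operatorname{Av}_j\Lambda_jy_j+\nu y^\circ}{Z+\nu}$$
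is feasible, because $(Z+\nu)\,b(y)=(b^\circ)^{1/2}(B+\nu I)(b^\circ)^{1/2}\succeq0$. Thus $\langle\varepsilon,\varphi(y)-q^\circ\rangle\le H(\varepsilon)$. Letting $\nu$ decrease, we get
$$\operatorname{Av}_j\Lambda_j\langle\varepsilon,q_j-q^\circ\rangle\le(|Z|+\|B_-\|)\,H(\varepsilon).\tag{8}$$

**Case (a).** Take $\Lambda_j=\sum_i\varepsilon_i\sigma_{ji}$. The left side of (8) has mean $\operatorname{Av}_j\langle\sigma_j,q_j-q^\circ\rangle$.

The number $Z$ and each of the at most $6M$ entries in the blocks of $B$ have the form $\sum_{i\in A}\varepsilon_if(x_i)$, with $f=\sum_jz_js_j$. Here $z_j=1/N$ or $z_j=(c_j)_{uv}/N$. We have $|(c_j)_{uv}|\le((c_j)_{uu}+(c_j)_{vv})/2$, so by (7) every such $f$ meets the conditions of Lemma 4.4.

On the event of that lemma, Hoeffding's inequality and a union bound give $|Z|+\|B\|\le CL^2$, except with $\varepsilon$-probability $n^{-2}$. This step uses that the blocks have order at most two. Moreover, $|Z|+\|B\|\le6n$ always. Averaging (8) gives
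$$\operatorname{Av}_j\langle\sigma_j,q_j\rangle\le CL^2\operatorname{Rad}(Q)+12/n+\zeta .$$
Take $\eta$ to be $12/n+\zeta$ plus the indicator that the event fails.

**Case (b).** Take $m$ from Lemma 4.5 with $M_0=3M$ and $\delta=9^{-r}M^{-2}$, so that $m\le CL^2$. Set $\rho=M^{-4/r}/(162m)$. The error in the lemma is then at most $4m/M^2$. Following the pseudocalibration method of Barak et al. (2019), use the truncated likelihood ratios
$$\Lambda_j=\sum_{|S|\le2r}\rho^{|S|}\sigma_j^S\varepsilon^S .$$
Averaging (8) gives
$$\rho\operatorname{Av}_j\langle\sigma_j,q_j-q^\circ\rangle\le\operatorname{Rad}(Q)+2E_\varepsilon|Z-1|+2E_\varepsilon\|B_-\|.\tag{9}$$

Define
$$\xi_0^2=\sum_{1\le|S|\le2r}m_S^2,\qquad \xi^2=\sum_{\substack{S\ne S'\\|S|,|S'|\le2r}}m_{S\triangle S'}^2 .$$
There are at most $n^{2r}$ sets of size at most $2r$. By (3), $E\xi_0\le1/n$ and $E\xi\le1$. Parseval's identity gives $E_\varepsilon|Z-1|\le\xi_0$.

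Draw $j$ uniformly, and then draw independent signs $z_i$ with means $\sigma_{ji}$, so that $Ez^S=m_S$. For any multilinear matrix polynomial $h$ of degree at most $2r$, the inequalities of Jensen and Cauchy–Schwarz give
$$\operatorname{Av}_j\|h(\sigma_j)\|_F^2\le E\|h(z)\|_F^2\le(1+\xi)\|h\|_2^2.\tag{10}$$

Let $a(\varepsilon)$ be the projection onto one eigenvector for the least eigenvalue of $B(\varepsilon)$ if that eigenvalue is negative, and zero otherwise. Take $p$ from Lemma 4.5 and put $h=(T_\rho a)^{\le2r}-p$. Since $\operatorname{tr}(c_jp(\sigma_j))\ge0$, (7) and (10) imply
$$
\begin{aligned}
E_\varepsilon\|B_-\|&=-\operatorname{Av}_j\operatorname{tr}\big(c_j(T_\rho a)^{\le2r}(\sigma_j)\big)\\
&\le6M\operatorname{Av}_j\|h(\sigma_j)\|_F\le\frac{24m\sqrt{1+\xi}}M .
\end{aligned}
$$
Substitute this in (9) and take
$$\eta=\zeta+\rho^{-1}\big(2\xi_0+48m\sqrt{1+\xi}/M\big).$$
The claim follows because $m/M\le Cn^{-1/2}$. ∎

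### 4.3 From overfitting to regret

*Proof of Theorem 4.1.* We may assume $\Delta\le1$. Fix $\mu,s_j,g_j,\beta$ satisfying (2), with $N$ and $\kappa$ as in the corresponding case of Section 4.2. We show that low regret produces a small convex set that nearly contains many of the $g_j$ and does not overfit.

**The experiments.** Draw $x'_1,\dots,x'_n$ independently from $\mu$, and let $P_X$ be their empirical distribution. Thus $X_i=x'_{I_i}$ for independent uniform indices $I_i$. For $g\in\mathcal G_\Pi$, $\gamma\in(0,1]$ and $v\in\{0,1\}$, set
$$Y_{1,i}=-Y_{0,i}=\tfrac12\big(\gamma g(X_i)+v\varepsilon_i\big).$$
Then $\Gamma=\gamma g+v\varepsilon$ and $\tau=\gamma g$. We use the same covariates and treatments in all these experiments. They therefore share the same programs, which are independent of $\varepsilon$.

With $\widehat g=2\widehat\pi-1$, the regret is $\frac\gamma2E_{P_X}|\widehat g-g|$. Let $u=\|\widehat q-g\|_1$, and let $n_l$ count the occurrences of the index $l$. For $k=\lceil\log_2n\rceil$,
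$$u\le k\,E_{P_X}|\widehat g-g|+\frac2n\sum_l(n_l-k)_+ .$$
Moreover, $E(n_l-k)_+\le E\binom{n_l}{k+1}\le1/(k+1)!\le1/n$. Hence, in every experiment,
$$Eu\le C(LR/\gamma+1/n).\tag{11}$$

For each program define
$$F_k(\varepsilon)=\max_q\{\langle\varepsilon,q\rangle-J_k(q)\},\qquad\bar F_k=E_\varepsilon F_k\ge0 .$$
Changing one sign changes $F_k$ by at most $2/n$, and $K\le M$. The bounded differences inequality gives
$$E_\varepsilon\max_k|F_k-\bar F_k|\le C\sqrt{L/n}.\tag{12}$$

We claim that for each $j$ there are a random point $\widehat q_j$ and a random index $k_j$ such that
$$E[u_j+t_j]\le CL^2\Delta,\tag{13}$$
where $u_j=\|\widehat q_j-g_j\|_1$ and $t_j=\bar F_{k_j}+J_{k_j}(\widehat q_j)$.

**Untuned policies.** First take $v=0$ and $g=g_j$. The function
$$\gamma\longmapsto\max_q\{\gamma\langle g,q-g\rangle-J(q)\}$$
is convex and vanishes at zero. If $\widehat q(\gamma)$ is the fit at signal $\gamma$, then $\langle g,\widehat q(\gamma)-g\rangle=-u(\gamma)$ is a subgradient. With $\widehat q_j=\widehat q(1)$, it follows that
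$$u_j+J(\widehat q_j)=\int_0^1u(\gamma)\,d\gamma.$$
Use $u\le2$ for $\gamma\le1/n$ and (11) for larger $\gamma$. The integral has mean at most $C(L^2R+1/n)$.

Next take $v=1$ and $g=g_1$, and consider
$$\gamma\longmapsto\max_q\{\langle\gamma g+\varepsilon,q-g\rangle-J(q)\}.$$
At zero this equals $F(\varepsilon)-\langle\varepsilon,g\rangle$. At one it is nonpositive, since $(g_i+\varepsilon_i)(q_i-g_i)\le0$ in every coordinate. Again $-u(\gamma)$ is a subgradient. The same integral bound gives $E\bar F\le C(L^2R+1/n)$, which proves (13).

**Tuned policies.** Take $v=1$, $g=g_j$ and $\gamma=\Delta$. Let $k_j$ be the selected program and $\widehat q_j$ its solution. Optimality gives
$$F_{k_j}(\varepsilon)-\gamma\le\langle\Gamma,\widehat q_j\rangle-J_{k_j}(\widehat q_j)\le\gamma+\langle\varepsilon,g_j\rangle+u_j-J_{k_j}(\widehat q_j).$$
Hence $t_j\le2\gamma+\langle\varepsilon,g_j\rangle+u_j+\max_k|F_k-\bar F_k|$. Since $R/\gamma\le\Delta$, (11) and (12) prove (13).

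**The convex set.** Put $t=2\operatorname{Av}_jt_j$ and
$$Q=\operatorname{conv}\bigcup_{k:\,\bar F_k\le t}\{q:J_k(q)\le t\}.$$
This set has a representation of size at most $3M$, of the same type as the programs. Each sublevel set costs one extra inequality. For the convex hull, use Balas's homogenization: multiply the constant terms of the $k$th representation by a variable $\theta_k\ge0$, require $\sum_k\theta_k=1$, and add the images. A summand with $\theta_k=0$ is a recession direction of a bounded set, so it vanishes.

On $\{J_k\le t\}$ we have $\langle\varepsilon',q\rangle\le F_k(\varepsilon')+t$ for every sign vector $\varepsilon'$. By (12), applied to fresh signs,
$$\operatorname{Rad}(Q)\le2t+C\sqrt{L/n}.\tag{14}$$

The set $\mathcal J=\{j:t_j\le t\}$ has at least $N/2$ elements, and $\widehat q_j\in Q$ for $j\in\mathcal J$. Put $q_j=\widehat q_j$ for these $j$. For all other $j$, let $q_j$ be one common point of $Q$.

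Let $A$ be the set of $i$ at which the index $I_i$ occurs for the first time. Then $E|A|\ge n/2$. Given the indices, the $X_i$ with $i\in A$ are independent with law $\mu$, so we may form the $\sigma_j$ from them. Conditionally on the indices, $\langle\sigma_j,g_j\rangle$ has mean at least $\beta|A|/n$ and variance at most $1/n$. Therefore
$$
\begin{aligned}
E\operatorname{Av}_j\langle\sigma_j,q_j\rangle
&\ge E\Big[\frac1N\sum_{j\in\mathcal J}\langle\sigma_j,g_j\rangle-\operatorname{Av}_ju_j-\zeta\Big]\\
&\ge\beta/4-n^{-1/2}-CL^2\Delta-\sqrt{2/n}.
\end{aligned}
$$
Proposition 4.3 holds simultaneously for all sets, so it applies to this random $Q$. With (13) and (14), it bounds the left side by $C\kappa L^2\Delta$. Hence $\beta\le C\kappa L^2\Delta$, which proves both parts. ∎

## 5 Computational implications

Let $\Pi_d$ be the class of linear eligibility rules $\mathbf 1\{a^\top x\ge b\}$ on $\mathbb R^d$.

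**Theorem 5.1.** *Fix $d\ge2$ and $0<\alpha\le1/2$, and let $n\to\infty$. An untuned convex least squares policy for $\Pi_d$ with $R\le n^{-\alpha+o(1)}$ has size*
$$M\ge n^{\alpha d-1-o(1)}\quad\text{if it is second-order},$$
$$M\ge n^{\alpha^2d/64-1}\quad\text{if it is semidefinite}.$$
*For tuned policies, the same bounds hold with $\alpha/2$ in place of $\alpha$. Conversely, an untuned linear program of size $O_d(n+n^{\alpha d})$ attains $R=O_d(n^{-\alpha})$.*

*Proof.* We use periodic treatment effects, a device familiar from hardness results for halfspaces (Tiegel, 2023). Let $\mu$ be uniform on $[0,2\pi]^d$. The functions $s_k(x)=\sin(k^\top x)$, for $k\in\{1,\dots,h\}^d$, are orthogonal, with mean zero and second moment $1/2$. Writing $|k|=\sum_lk_l$, we have
$$s_k(x)=\int_0^{2\pi|k|}\cos(b)\,\mathbf 1\{k^\top x\ge b\}\,db .$$
Multiply by $s_k$ and take expectations. The integral of $|\cos b|$ is $4|k|$, so some $g\in\mathcal G_{\Pi_d}$ has $|E_\mu[s_kg]|\ge1/(4dh)$. Change the sign of $s_k$ if necessary and take $h=\lceil N^{1/d}\rceil$. This gives
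$$\beta_N(\Pi_d)\ge\frac{N^{-1/d}}{8d}.\tag{15}$$

For the lower bounds we may assume $M\le n^d$, so that $L=n^{o(1)}$. Theorem 4.1(a) gives $(nM)^{-1/d}\le n^{-\alpha+o(1)}$, which is the first bound.

Theorem 4.1(b) gives $M\ge n^{r\alpha/4-r^2/d-o(1)}$ for each fixed integer $r\ge1$, and this is trivial for $r=0$. Choosing $r$ nearest to $\alpha d/8$ gives the second bound. For tuned policies, use $\Delta\le n^{-\alpha/2+o(1)}$.

For the upper bound, select linear rules whose sample vectors form a maximal $n^{-\alpha}$-separated set in $\|\cdot\|_1$. Halfspaces cut any $m$ points in $O_d(m^d)$ ways. For such a set system, every $\delta$-separated family has $O_d(\delta^{-d})$ members (Haussler, 1995; Matoušek, 1999, Lemma 5.14). So $O_d(n^{\alpha d})$ rules are selected.

Maximize $\langle\Gamma,q\rangle$ over their convex hull and return the rule at an optimal vertex. Its empirical welfare is within $n^{-\alpha}$ of the maximum over $\Pi_d$. The expected uniform deviation of empirical welfare over $\Pi_d$ is $O(\sqrt{d/n})$ (Kitagawa and Tetenov, 2018), which completes the proof. ∎

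In particular, an untuned second-order policy of size $n^a$ has regret at least $n^{-(a+1)/d-o(1)}$ whenever $d>2(a+1)$. The curse of dimensionality that EWM avoids returns when EWM is made convex, even if the first-best rule is linear.

**Many covariates.** The bounds are uniform in $d$. By (15), a second-order policy with $nM\le2^d$ has $\Delta\ge c\,d^{-5}$. Taking $r=\lfloor L\rfloor$ gives the same conclusion for a semidefinite policy with $4\log n\log M\le d$.

**Trees and rule lists.** Suppose that $\Pi$ contains every conjunction of $k$ out of $p$ binary covariates, as do trees of depth $k$ and lists of $k$ conditions. Under the uniform distribution, the $\binom pk$ parities of order $k$ are orthogonal. Each has correlation $2^{1-k}$ with a member of $\mathcal G_\Pi$. A second-order policy therefore has either $M\ge\binom pk/n$ or $\Delta\ge c\,2^{-k}L^{-4}$.

**Rounding.** Theorem 4.1 concerns the map $\pi=(1+g)/2$ at the sample points, and its hard covariate distributions are discrete. It does not bound the regret after further rounding of the fitted values. Overfitting, however, occurs without either restriction. Let the $X_i$ be drawn from the distribution $\mu$ in (2), and let $Q$ be any relaxation of size $M$ that contains the sample vectors of $\mathcal G_\Pi$. Proposition 4.3 gives
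$$E\operatorname{Rad}(Q)\ge\beta/\kappa-Cn^{-1/2}.$$
When $\Gamma=\varepsilon$, all policies have equal welfare. The relaxation nevertheless reports an expected welfare gain of $E\operatorname{Rad}(Q)/2$.

## 6 Conclusion

EWM and CATE regression share an objective, and our results show that making this objective convex also gives them the same reach. Up to polynomial overhead, second-order cone programs succeed on exactly those policy classes that series regression can handle. For linear rules, an untuned program of this kind saves at most a factor $n^{1+o(1)}$ over grid search.

Our bounds concern the size of a convex description, so they do not rule out fast algorithms of other kinds. We have not determined the best constant in the semidefinite exponent, or whether the square root for tuned policies is necessary.
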